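\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\Lazy}{\textup{\textsc{Lazy}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Agnostic Boosting with Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
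Prairie and Tan (2026) used the XOR code to boost a uniform-distribution weak learner on noiseless data. We determine exactly what this code achieves when the labels are arbitrary. Suppose that the weak learner has some advantage whenever a concept has correlation at least $\tau$ with its labels. On data whose best concept has correlation $\rho$, we boost it to correlation $\sup_k(\rho^k-\tau)_+^{1/k}$, and we prove that no booster for XOR-closed classes does better. In particular, tolerating any constant noise rate suffices for error $O(\opt)+\delta$.

As an application, we learn $\AC[p]$ with membership queries under the uniform distribution to error $(1+\eps)\,\opt+\delta$ in quasipolynomial time, for every prime $p$. The algorithm of Carmosino, Impagliazzo, Kabanets and Kolokolova (2017) has error $\mathrm{polylog}(n)\cdot\opt$.

We also prove a lower bound against all codes, efficient or not: no closure assumption lets a booster withstand a noise rate above its weak learner's. The same method gives an oracle relative to which all polynomial-size circuits are PAC learnable under the uniform distribution, yet are not even weakly learnable once a $1/n$ fraction of the labels is corrupted.
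\end{abstract}

\section{Introduction}

Many learning algorithms work only under the uniform distribution. Classical boosting \cite{Sch90,Fre95} cannot improve them, since it reweights the examples. Two other methods leave the distribution alone. The first changes the target function. Following Boneh and Lipton \cite{BL93}, Prairie and Tan \cite{PT26} run the weak learner on $f^{\oplus k}(x_1,\dots,x_k)=f(x_1)\cdots f(x_k)$ and list decode its hypothesis. This gives arbitrarily high accuracy for classes closed under XOR, provided that the labels are noiseless.

The second method changes the labels. It works in the \textsl{agnostic} setting \cite{KSS94}, where the labels are arbitrary and the benchmark is the error $\opt\le\frac12$ of the best concept. Call a weak learner \textsl{$\eta$-tolerant} if it has some advantage $\gamma>0$ whenever $\opt\le\eta$.

\begin{theorem*}[\cite{Fel10}; see also \cite{KK09}]
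An $\eta$-tolerant weak learner over a fixed distribution can be boosted to error $\opt+(\frac12-\eta)+\delta$ over the same distribution.
\end{theorem*}

The additive term remains even on nearly clean data. With a $1\%$-tolerant weak learner, the guarantee is $49\%$ error when $\opt=0$. Our first result shows that closure under XOR turns this additive loss into a multiplicative one. Write $\tau:=1-2\eta$ and
\[
c_\tau(\rho):=\sup_{k\ge1}\ (\rho^k-\tau)_+^{1/k}.
\]

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[see Theorem~\ref{thm:boost} for formal statement]\label{thm:1}
An $\eta$-tolerant uniform-distribution weak learner for a class closed under XOR can be efficiently boosted to error $\frac12\big(1-c_\tau(1-2\,\opt)\big)+\delta$. The booster's error is at most
\[
O\Big(\frac{\log(1/\eta)}{\eta}\Big)\cdot\opt+\delta,
\qquad\text{and at most}\qquad (1+32\tau)\cdot\opt+\delta\quad\text{if }\tau\le\tfrac1{16}.
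\]
\end{theorem}
\end{tcolorbox}

\paragraph{Independence of the Advantage.} Neither the error nor the arity of the XORs depends on $\gamma$. Decoding the weak hypothesis directly, as in \cite{PT26,CIKK17}, would multiply $\opt$ by a factor of order $\log\frac1\gamma$.

\paragraph{The Cost.} Our booster makes polynomially many calls to the weak learner. The noiseless booster of \cite{PT26} makes one.

\subsection{Agnostically Learning $\AC[p]$}

Carmosino, Impagliazzo, Kabanets and Kolokolova \cite{CIKK16} gave a quasipolynomial-time query algorithm for learning $\AC[p]$, the class of polynomial-size constant-depth circuits with AND, OR, NOT and $\mathrm{MOD}_p$ gates. They later made it agnostic, with error $\mathrm{polylog}(n)\cdot\opt$ \cite{CIKK17}. This is the best previous guarantee we know of. They obtained error $O(\opt)$ only by assuming a natural proof of exponentially small correlation bounds, and none is known for $\AC[p]$. We bring the factor down to $1+\eps$ unconditionally.

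\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[see Theorem~\ref{thm:acp} for formal statement]\label{thm:2}
For every prime $p$, every $\eps\ge1/\mathrm{polylog}(n)$ and every $\delta\ge1/\poly(n)$, the class $\AC[p]$ can be learned with membership queries under the uniform distribution to error $(1+\eps)\,\opt+\delta$ in quasipolynomial time. The same holds for Boolean functions of polylogarithmic degree over $\F_p$.
\end{theorem}
\end{tcolorbox}

\subsection{The Limits of Boosting with Codes}

Prairie and Tan showed that a closure assumption can defeat Freund's lower bound on the number of calls \cite{Fre95}. One may hope that a better decoder, or closure under a better code, also removes the loss in Theorem~\ref{thm:1}. Neither does.

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[see Theorem~\ref{thm:lower} for formal statement]\label{thm:3}
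For classes closed under XOR, the error $\frac12(1-c_\tau(1-2\,\opt))$ is optimal for all values of $\eta$ and $\opt$. Under closure with respect to an arbitrary family of codes, no booster guarantees error below $\min\{\frac12,\frac{\opt}{2\eta}\}$. Both bounds hold for computationally unbounded boosters with membership queries and exponentially many calls.
\end{theorem}
\end{tcolorbox}

Thus $\eta$ is a sharp threshold for weak learning. Below it, the XOR code is within a factor $O(\log\frac1\eta)$ of every other code. We leave open whether some code saves this factor.

Theorem~\ref{thm:3} does not cover reductions that build the learner itself into the encoded concept. Our last result shows that these cannot create noise tolerance either, as long as they relativize.

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[see Theorem~\ref{thm:oracle} for formal statement]\label{thm:4}
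Relative to an oracle, polynomial-size circuits are PAC learnable under the uniform distribution in polynomial time, but weakly learning them when $\opt\le1/n$ takes exponential time, even with membership queries.
\end{theorem}
\end{tcolorbox}

\subsection{Other Related Work}

\paragraph{Agnostic Boosting.} Ben-David, Long and Mansour \cite{BLM01} initiated the subject. Error $O(\opt/\eta)$ is achievable by reweighting \cite{Gav03,Fel10}, which requires a weak learner for many distributions. Our booster composes two known tools, the relabeling method of \cite{KK09,Fel10} and Levin's proof of the XOR lemma \cite{Lev87,GNW11}. We prove both in the form we need. Our contribution there is the composition and its exact optimality.

\paragraph{Learning from Natural Proofs.} We follow \cite{CIKK16,CIKK17} in turning a test on truth tables into a predictor through the Nisan--Wigderson generator \cite{NW94}. Karchmer \cite{Kar24} combined natural proofs with distribution-specific agnostic boosting to learn other circuit classes in slightly less than $2^n$ time. Recent agnostic query algorithms for DNFs and $\AC$ \cite{DNF26} handle larger depths by switching lemmas, which fail for $\mathrm{MOD}_p$ gates.

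\paragraph{Lower Bounds.} As in \cite{Fre95}, our hard classes are generated by one random function. The main inequality behind Theorems~\ref{thm:3} and~\ref{thm:4} is a tail version of Witsenhausen's bound on maximal correlation \cite{Wit75}. Hypercontractivity has been used in a similar spirit for common randomness \cite{BM11}. Other oracle separations for learning and circuit minimization appear in \cite{Xia09,RS22}.

\section{Technical Overview}

\paragraph{Boosting the codeword.} If $f$ has correlation $\rho$ with the labels, then $f^{\oplus k}$ has correlation $\rho^k$ with products of $k$ labels. Levin's argument inverts this operation: a predictor with correlation $B$ for the products yields one with correlation $B^{1/k}$ for single labels. The weak learner responds only while $\rho^k\ge\tau$, so $k$ is of order at most $1/\opt$. Decoding its hypothesis then gives correlation $\gamma^{1/k}$, or error about $\opt\cdot\log\frac1\gamma$. We instead apply the additive booster to the encoded problem, raising $\gamma$ to $\rho^k-\tau$, and decode afterwards. The $k$-th root spreads the additive loss over $k$ coordinates, which makes it proportional to $\opt$.

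\paragraph{A weak learner for polynomials.} For Theorem~\ref{thm:2} we need tolerance close to $\frac12$. A truth table that agrees with a low-degree polynomial on noticeably more than half of its entries has many low-degree polynomials vanishing on its zeros or on its ones. A random table has few, because Reed--Muller codes achieve capacity on the erasure channel. Gaussian elimination tells the two cases apart.

\paragraph{A weak learner with a lock.} In our lower bounds, the weak learner knows the target $f$ and the noisy labels $y$. It uses $f$ only if its sample fits $f$ better than almost every $f'$ drawn from the posterior given $y$. A booster that knows only $y$ almost never produces such a sample. On all other samples, the weak learner gives a \textsl{lazy} answer computed from public information.

The difficulty is to show that this is still a weak learner. We prove that a label function computed from $y$ cannot correlate with an encoding of $f$ much better than $y$ correlates with $f$, unless it also correlates with encodings of independent random functions. In that case, the lazy answer is good.

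\section{Preliminaries}

\paragraph{Notation.} Labels and concepts take values in $\{\pm1\}$, which we identify with $\{0,1\}$ when discussing polynomials. Hypotheses take values in $[-1,1]$ and represent randomized classifiers. For a distribution on labeled examples, $\cor(h):=\E[y\,h(x)]$, and the error of $h$ is $\frac12(1-\cor(h))$. A membership query at $x$ returns a fresh label from the conditional distribution at $x$. We write $\cF^{\oplus k}:=\{f^{\oplus k}:f\in\cF\}$.

\begin{definition}
A \textup{$(\tau,\gamma)$-weak learner} for $\cF$ over $\cD$ has the following guarantee. If the labeled distribution has marginal $\cD$ and some $f\in\cF$ has $\cor(f)\ge\tau$, then with probability at least $\frac23$ it outputs $h$ with $\cor(h)\ge\gamma$. Its \textup{tolerance} is $\eta=\frac{1-\tau}2$.
\end{definition}

Our algorithms succeed with probability $0.99$. We amplify success probabilities, without further comment, by repeating and validating on fresh examples. A call to the weak learner or an evaluation of its hypothesis counts as one step. Our boosters use membership queries only if the weak learner does.

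\paragraph{Cited results.} Besides standard concentration and anticoncentration bounds, we use three facts.
\begin{enumerate}
\item[(F1)] \textsl{Hypercontractivity} \cite[Chapters 9--10]{OD14}. If $y,f$ are uniform $\theta$-correlated strings with $\theta\in[0,1]$, then $\E[\phi(y)\psi(f)]\le\|\phi\|_{1+\theta}\|\psi\|_{1+\theta}$.
\item[(F2)] \textsl{Sharp thresholds} \cite{FK96}. Let an increasing event on $m$ bits be invariant under a transitive permutation group. If its probability exceeds $\nu$ under the product measure of bias $t$, then it exceeds $1-\nu$ at bias $t+O(\log(1/\nu)/\log m)$.
\item[(F3)] \textsl{Polynomial approximation} \cite{Raz87,Smo87}. For a fixed prime $p$, an $\AC[p]$ circuit of size $s$ and depth $D$ agrees on a $1-\delta$ fraction of inputs with a Boolean function of $\F_p$-degree $O(\log(s/\delta))^D$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:1}}

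\begin{theorem}[formal statement of Theorem~\ref{thm:1}]\label{thm:boost}
Let $\tau=1-2\eta\in(0,1)$ and $\gamma,\delta\in(0,1)$. Suppose we have a $(\tau,\gamma)$-weak learner for $\cF^{\oplus k}$ over $\cD^k$ for each $k\le\poly(1/(\tau\eta\delta))$. In $\poly(1/(\tau\eta\gamma\delta))$ steps we can learn over $\cD$ with error at most $\delta$ plus each of the following:
\[
\textup{(a)}\ \ \frac{2\ln(2/\eta)}{\eta}\,\opt;\qquad
\textup{(b)}\ \ (1+32\tau)\,\opt,\ \text{ if }\tau\le\tfrac1{16};\qquad
\textup{(c)}\ \ \frac{1-c_\tau(1-2\,\opt)}2.
\]
\end{theorem}

We use two lemmas, proved at the end of this section. A hypothesis on $\cX^k$ is scored against the product of the labels of $k$ independent examples.

\begin{lemma}[after \cite{KK09,Fel10}]\label{lem:add}
Given a $(\tau,\gamma)$-weak learner for $\cF$ over $\cD$, in $\poly(1/(\gamma\delta))$ steps we can find $H$ with $\cor(H)\ge\cor(f)-\tau-\delta$ for every $f\in\cF$.
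\end{lemma}

\begin{lemma}[after \cite{Lev87}]\label{lem:dec}
Given $\beta>0$ and a hypothesis $H$ on $\cX^k$ with $\cor(H)\ge\beta^k$, in $\poly(k,1/\delta,\beta^{-k})$ steps we can find a hypothesis $h$ on $\cX$ with $\cor(h)\ge\beta-\delta$. The same holds for complex labels of modulus one and hypotheses with values in the unit disk, where $\cor(h):=\mathrm{Re}\,\E[y\overline{h(x)}]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Let $\alpha:=(\tau\eta\delta)^C$ for a large constant $C$. For each $k\le\alpha^{-2}$, apply Lemma~\ref{lem:add} to $\cF^{\oplus k}$ with slack $\alpha/2$. Estimate the correlation of the resulting $H$ to obtain a number $B\in[\cor(H)-\alpha/2,\cor(H)]$. If $B\ge\alpha$, apply Lemma~\ref{lem:dec} with $\beta=B^{1/k}$ and slack $\alpha$ to obtain $h_k$. Since $\cor(f^{\oplus k})=\cor(f)^k$, every $\rho\in(0,1-2\,\opt]$ satisfies
\begin{equation}\label{eq:main}
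\cor(h_k)\ge(\rho^k-\tau-\alpha)^{1/k}-\alpha\qquad\text{whenever }\rho^k\ge\tau+2\alpha.
\end{equation}
We output the best of the $h_k$ and the zero hypothesis, as measured on fresh examples. It remains to exhibit a good candidate for each bound. For (a) and (b), let $\mu:=\opt+\alpha$ and $\rho:=1-2\mu$.

\smallskip\noindent\textsl{(a)} If $\mu>\eta/2$, the zero hypothesis has error $\frac12\le2\mu\ln(2/\eta)/\eta$. Otherwise take $k=\lfloor\eta/(2\mu)\rfloor\ge\eta/(4\mu)$. Then $\rho^k\ge1-\eta=\tau+\eta$, so
\[
\cor(h_k)\ge(\eta/2)^{1/k}-\alpha\ge1-\frac{4\mu\ln(2/\eta)}{\eta}-\alpha.
\]

\noindent\textsl{(b)} Note that $\tau+2\alpha\le2\tau$. If $\rho\le\frac12$, then $h_1$ or the zero hypothesis has correlation at least $\rho-2\tau$, and hence error at most $\mu+\tau\le(1+4\tau)\mu$. Otherwise let $k$ be least with $\rho^k\le\frac12$. Then $\rho^k>\frac14$ and $1/k\le2(1-\rho)$, so
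\[
\cor(h_k)+\alpha\ge\rho(1-8\tau)^{1/k}\ge\rho-\frac{16\tau}k\ge\rho-32\tau(1-\rho).
\]
The error is therefore at most $(1+32\tau)\mu+\alpha$.

\smallskip\noindent\textsl{(c)} If $\opt\le\alpha$, use (a). Otherwise let $\rho:=1-2\,\opt$, which we may assume exceeds $\tau$. The supremum $c_\tau(\rho)$ is attained at some $k\le\ln(1/\tau)/(2\alpha)$. If $k=1$, then $h_1$ or the zero hypothesis comes within $2\alpha$ of it. If $k\ge2$, then $k':=\lceil k/2\rceil\le2k/3$ satisfies $\rho^{k'}-\tau\ge\tau^{2/3}-\tau\ge\tau\eta/2$. The optimality of $k$ gives $\rho^k-\tau\ge(\tau\eta/2)^2$, and so \eqref{eq:main} is at least $c_\tau(\rho)-4\alpha/(\tau\eta)^2-\alpha$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:add} and~\ref{lem:dec}}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Let $\phi(t):=1-t$ for $t\le0$ and $\phi(t):=e^{-t}$ for $t>0$. We maintain a real function $G$, initially zero, and the potential $\Phi(G):=\E[\phi(yG(x))]\ge0$. Keep each label with probability $w:=-\phi'(yG(x))$, and otherwise replace it by a fair coin. This preserves the marginal, and the new correlations are $\cor'(h)=\E[wy\,h(x)]$. Since $\phi'$ is $1$-Lipschitz,
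\[
\Phi(G+ah)\le\Phi(G)-a\,\cor'(h)+a^2/2.
\]
Let $a:=\min\{\gamma,\delta\}/2$. In each round, the candidates are $-\sign(G)$ and the outputs of repeated runs of the weak learner on the relabeled data. Estimate each $\cor'(h)$ to within $a/2$. If some estimate is at least $3a/2$, add $ah$ to $G$. This lowers $\Phi$ by at least $a^2/2$, so it happens at most $2/a^2$ times. Otherwise output $H:=\sign(G)$.

When we stop, $\cor'(H)\ge-\delta$ and $\cor'(f)<\tau$ for all $f\in\cF$. Moreover $w<1$ only when $yH(x)=1$, so $(1-w)\,y\,(f(x)-H(x))\le0$ always. Hence $\cor(f)-\cor(H)\le\cor'(f)-\cor'(H)\le\tau+\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
We treat the complex case; the construction keeps real inputs real. Let $\kappa:=\delta\beta^k/(2k)$ and $b_j:=\beta^j-2(k-j)\kappa$. Starting from $H_k:=H$, we maintain $H_j$ on $\cX^j$ with $\cor(H_j)\ge b_j$. If $j=1$, output $H_1$. Otherwise define
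\[
T(x):=\E[\overline{y_2\cdots y_j}\,H_j(x,x_2,\dots,x_j)],
\]
so that $\cor(T)=\cor(H_j)$. Let $\widehat T$ be the same average over a fixed sample of size $\poly(k/\kappa)$, and evaluate it at $O(k/\kappa)$ random points. Except with probability $1/(100k)$, three things hold: $\E|\widehat T-T|\le\kappa$; each evaluation is accurate to within $\kappa/2$; and the points hit the set $\{|T|>b_{j-1}+\kappa\}$ if its measure exceeds $\kappa$.

Suppose that some tested $x$ has $|\widehat T(x)|\ge b_{j-1}+\kappa/2$. Let $H_{j-1}$ be $H_j(x,\cdot)$ multiplied by the conjugate of $\widehat T(x)/|\widehat T(x)|$. Its correlation is at least $b_{j-1}$, and we continue.

Otherwise $\Pr[|T|>R]\le\kappa$, where $R:=b_{j-1}+\kappa\in(0,\beta^{j-1}]$. Output the projection $h$ of $\widehat T/R$ onto the unit disk. Then $\E|Rh-T|\le\E|\widehat T-T|+\Pr[|T|>R]\le2\kappa$, and so
\[
\cor(h)\ge\frac{b_j-2\kappa}{R}\ge\frac{\beta^j-\delta\beta^k}{\beta^{j-1}}\ge\beta-\delta.\qedhere
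\]
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}

Throughout this section, $p$ is a fixed prime, \textsl{degree} means degree over $\F_p$, and $d\ge1$.

\begin{theorem}[formal statement of Theorem~\ref{thm:2}]\label{thm:acp}
Let $y:\{0,1\}^n\to\{\pm1\}$ be at relative distance $\opt$ from the Boolean functions of degree at most $d$. Given query access to $y$ and $\eps,\delta\in(0,1)$, we can find a circuit within distance $(1+\eps)\,\opt+\delta$ of $y$ in time
\[
\exp\big(O(d^2\log^2(n/\delta)/\eps^4)\big).
\]
For $p=2$, the $\eps^4$ improves to $\eps^2$. Consequently, the same guarantee holds for $\AC[p]$ circuits of size $s$ and constant depth $D$ in time $\exp(O(\log^{2D+2}(ns/\delta)/\eps^4))$.
\end{theorem}

The main ingredient is the following weak learner, which we construct in Section~\ref{sec:weak}.

\begin{lemma}\label{lem:weak}
For every $\tau\in(0,1)$, the Boolean functions of degree at most $d$ on $\{0,1\}^N$ have a $(\tau,\gamma)$-weak learner over the uniform distribution that uses membership queries. Its running time and $1/\gamma$ are both $\exp(O((d\log N)^2/\tau^2))$.
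\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:acp}]
The claim for circuits follows from (F3). We may assume $\eps\ge\delta$. We may also assume $\delta\ge2^{-n/3}$, since otherwise we can read all of $y$. It then suffices to find a $[-1,1]$-valued hypothesis: rounding it with pairwise independent thresholds changes its error by $O(2^{-n/2})$, by Chebyshev's inequality.

For $p=2$, the function $f^{\oplus k}$ has degree at most that of $f$. So Theorem~\ref{thm:boost}(b) and Lemma~\ref{lem:weak}, with $\tau=\eps/32$, give the result.

For odd $p$, parity has high degree, so we replace $-1$ by a nearby root of unity. Let $Q=\Theta(1/\eps)$ be a sufficiently large power of $p$, and let $\tau$ be a sufficiently small multiple of $\eps$. Put $\vartheta:=\pi(Q-1)/Q$ and $\zeta:=e^{i\vartheta}$, so that $\zeta^Q=1$. View $y$ and the best concept $f$ as $\{0,1\}$-valued, and define
\[
Y:=\zeta^{\,y(x_1)+\dots+y(x_k)},\qquad F:=e^{i\varphi}\zeta^{\,f(x_1)+\dots+f(x_k)},\qquad\ip UV:=\mathrm{Re}\,\E[U\overline V].
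\]
We have $|\E[\zeta^{y-f}]|\ge\rho:=1-2\,\opt$, so $\ip YF\ge\rho^k$ for a suitable $\varphi$.

\smallskip\noindent\textsl{The encoding has low degree.} By Lucas's theorem, the functions $t\mapsto\binom tj\bmod p$ with $j<Q$ have period $Q$. They are triangular on $\{0,\dots,Q-1\}$, so they span all $\F_p$-valued functions of $t\bmod Q$. For a sum $t$ of bits, $\binom tj$ is a polynomial of degree $j$ in those bits. Hence every Boolean function of $\sum_if(x_i)\bmod Q$ has degree at most $dQ$. Both $\mathrm{Re}\,F$ and $\mathrm{Im}\,F$ are convex combinations of such $\pm1$-valued functions.

\smallskip\noindent\textsl{Additive boosting.} In place of Lemma~\ref{lem:add}, we use a standard calibration argument (cf.\ \cite{CGKR25}). Maintain a function $P$ with values in the unit disk, initially zero, and let $H:=P/|P|$, with $0/0:=0$. Run the weak learner for degree $dQ$ on labels of mean $\frac12\mathrm{Re}(Y-P)$ to get $h_1$, and on labels of mean $\frac12\mathrm{Im}(Y-P)$ to get $h_2$. Test the candidates $h\in\{h_1,ih_2,-H\}$ as in Lemma~\ref{lem:add}, with $a:=\min\{\gamma,\alpha/2\}/2$ and $\alpha$ as in Theorem~\ref{thm:boost}. An accepted candidate has $\ip{Y-P}h\ge a$, and we replace $P$ by the projection of $P+ah$ onto the disk. This lowers $\E|Y-P|^2$ by at least $a^2$, so it happens at most $1/a^2$ times. At the end, $\ip{Y-P}F\le4\tau$ and $\ip{Y-P}H\ge-\alpha/2$. Therefore
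\[
\ip YH\ge\E|P|-\alpha/2\ge\ip PF-\alpha/2\ge\rho^k-4\tau-\alpha/2.
\]
Lemma~\ref{lem:dec} now yields a complex hypothesis $h$ whose correlation $\beta$ with $\zeta^y$ satisfies \eqref{eq:main}, with $4\tau$ in place of $\tau$.

\smallskip\noindent\textsl{Rounding.} Let $c:=\cos(\vartheta/2)\le\pi/(2Q)$, $s':=\sin(\vartheta/2)$ and $\chi:=2y-1$. Then $e^{-i\vartheta/2}\zeta^y=c+is'\chi$. Write $e^{-i\vartheta/2}h=u_1+iu_2$, and let $v$ be $s'u_2/(1-c)$ clipped to $[-1,1]$. We claim that, pointwise,
\[
\mathrm{Re}(\zeta^y\overline h)=cu_1+s'\chi u_2\le c+(1-c)\chi v.
\]
If $\chi v=1$, the right side is $1$. Otherwise $s'\chi u_2\le(1-c)\chi v$, and $cu_1\le c$. Taking expectations shows that $v$ predicts $\chi$ with error at most $\frac1{1-c}\cdot\frac{1-\beta}2$. The calculation for Theorem~\ref{thm:boost}(b) now gives error at most $\frac{1+128\tau}{1-c}\,\opt+\delta\le(1+\eps)\,\opt+\delta$.
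\end{proof}

\subsection{A Weak Learner for Low-Degree Polynomials}\label{sec:weak}

Let $u:=\lceil\log_pN\rceil$ and $d':=du(p-1)$. Let $\ell$ be the least multiple of $u$ above $C(d'/\tau)^2$, for a large constant $C$, and let $M:=p^\ell$.

\begin{claim}\label{clm:test}
There is a $\poly(M)$-time test on tables $g:\F_p^\ell\to\{0,1\}$ that
\begin{enumerate}
\item[(i)] accepts if $g$ is within distance $\frac12-\frac\tau4$ of a $\{0,1\}$-valued polynomial of degree at most $d'$;
\item[(ii)] accepts a uniformly random $g$ with probability at most $\tau/8$.
\end{enumerate}
\end{claim}

We first derive Lemma~\ref{lem:weak} from the claim, using the reconstruction of \cite{NW94,CIKK16}.

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Identify $w\in\F_p^\ell$ linearly with a univariate polynomial over $\F_{p^u}$ of degree less than $\ell/u$. Fix distinct points $t_1,\dots,t_N\in\F_{p^u}$. For independent random tables $T_j:\F_{p^u}\to\{0,1\}$, define
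\[
x(w):=\big(T_1(w(t_1)),\dots,T_N(w(t_N))\big).
\]
Each $x(w)$ is uniform, and each of its coordinates has degree at most $u(p-1)$ in $w$. Suppose that $f$ has degree at most $d$ and $\cor(f)\ge\tau$. Then $f(x(w))$ has degree at most $d'$ in $w$.

Enumerate $\F_p^\ell$ as $w_1,\dots,w_M$. Let $a_i$ be the probability that the test accepts when entry $w_j$ is a fresh label of $x(w_j)$ for $j\le i$, and a fair coin for $j>i$. For $i=M$, the expected distance of this table from $f(x(\cdot))$ is at most $\frac{1-\tau}2$. By Markov's inequality, $a_M\ge1-\frac{1-\tau}{1-\tau/2}\ge\frac\tau2$. Also $a_0\le\frac\tau8$.

To build a hypothesis, choose a uniform $i\in[M]$, the tables, and the coins for $j>i$. On input $x$, overwrite the $N$ table entries read by $w_i$ so that $x(w_i)=x$. Distinct polynomials agree at fewer than $\ell$ points, so each $x(w_j)$ with $j<i$ depends on fewer than $\ell$ bits of $x$. We can therefore query a label for each of its possible values in advance, separately for each $j$. Let $A_\pm(x)\in\{0,1\}$ be the outcome of the test when entry $w_i$ has label $\pm1$, and set $h:=(A_+-A_-)/2$.

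For a label $y$ we have $A_y-\frac12(A_++A_-)=yh$. Hence $\E[\cor(h)\mid i]=a_i-a_{i-1}$, and $\E[\cor(h)]\ge\tau/(4M)$. It follows that $\cor(h)\ge\tau/(8M)$ with probability at least $\tau/(8M)$. Repeating and validating gives $\gamma=\tau/(16M)$ in time $\poly(M)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:test}]
Let $\RM_r$ be the space of polynomial functions of degree at most $r$ on $\F_p^\ell$. Let $r$ be largest with $\dim\RM_r\le(\frac12-\frac\tau{16})M$. For $A\subseteq\F_p^\ell$, let $U(A)$ be the subspace of $\RM_r$ supported in $A$. The test uses Gaussian elimination, and accepts if
\[
\dim U(g^{-1}(0))+\dim U(g^{-1}(1))\ge\tau M/8.
\]

\noindent\textsl{(i)} The degree of a uniformly random reduced monomial is a sum of $\ell$ independent uniform elements of $\{0,\dots,p-1\}$. It takes each value with probability $O(1/\sqrt\ell)$. By the choice of $\ell$,
\[
\dim\RM_{r-d'}\ge\dim\RM_{r+1}-O(d'M/\sqrt\ell)\ge(\tfrac12-\tfrac\tau8)M.
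\]
Suppose that $g$ equals a polynomial $P$ of degree at most $d'$ outside a set $E$ of size at most $(\frac12-\frac\tau4)M$. The polynomials $q\in\RM_{r-d'}$ that vanish on $E$ form a space of dimension at least $\tau M/8$. Each satisfies $qg=qP$, as in Berlekamp--Welch decoding. So $q\mapsto(q(1-g),qg)$ injects this space into $U(g^{-1}(0))\times U(g^{-1}(1))$.

\smallskip\noindent\textsl{(ii)} We use the argument of Kudekar et al.\ \cite{KKM17}. Let $A_t$ contain each point independently with probability $t$. Let $\pi(t)$ be the probability that some element of $U(A_t\cup\{w\})$ is nonzero at $w$. The affine group preserves $\RM_r$ and is doubly transitive. Hence $\pi$ does not depend on $w$, and (F2) applies to this event on the other $M-1$ points.

Now give the points independent uniform arrival times in $[0,1]$. Exactly $\dim\RM_r$ of the evaluation functionals are linearly independent of those that arrived earlier. A point arriving at time $1-t$ has this property with probability $\pi(t)$. Thus
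\[
\int_0^1\pi(t)\,dt=\frac{\dim\RM_r}M\le\frac12-\frac\tau{16}.
\]
Let $\nu:=\tau^2/128$. If $\pi(\frac12)>\nu$, then (F2) and $\ell\ge C/\tau^2$ give $\pi(t)>1-\nu$ for all $t\ge\frac12+\frac\tau{32}$, contradicting this bound. So $\pi(\frac12)\le\nu$. The dimension of $U(A)$ is at most the size of its support, so $\E[\dim U(A_{1/2})]\le\nu M$. By Markov's inequality, the test accepts with probability at most $16\nu/\tau=\tau/8$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:3} and~\ref{thm:4}}

Let $\cX=\{0,1\}^n$ and $q:=2^{n/4}$. In this section, a \textsl{booster} has query access to a labeling $y:\cX\to\{\pm1\}$. It may call the weak learner on any slice with any sample, and it receives the whole truth table of the hypothesis. Its only restriction is that its queries and calls have total length at most $q$.

A \textsl{family of codes} gives, for each $S\ge n$, a list of $2^S$ encoders. An encoder is an arbitrary map from Boolean functions on $\cX$ to Boolean functions on $\{0,1\}^S$. Slice $S$ of the class \textsl{generated by $f$} consists of these encodings of $f$. For example, the encoders may be all circuits with $f$-gates that have an $S$-bit description.

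\begin{theorem}[formal statement of Theorem~\ref{thm:3}]\label{thm:lower}
Fix $\tau=1-2\eta\in(0,1)$, $\mu\in(0,\frac12)$, and the constant $\beta$ or $\eta'$ below. There is a constant $\gamma>0$ with the following property. For every booster, there are $f$ and $y$ at distance at most $\mu+o(1)$, and a uniform-distribution $(\tau,\gamma)$-weak learner $\cW$, as follows.
\begin{enumerate}
\item[(a)] Let $\beta>c_\tau(1-2\mu)$. Then $\cW$ learns $f^{\oplus k}$ for every $k$ from $O(n)$ examples, and the booster has expected error at least $\frac{1-\beta}2-o(1)$.
\item[(b)] Let $\eta'\in(\eta,\frac12)$ with $\eta'\ge\mu$, and fix any family of codes. Then $\cW$ learns each slice $S$ of the class generated by $f$ from $O(S)$ examples, and the booster has expected error at least $\frac\mu{2\eta'}-o(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[formal statement of Theorem~\ref{thm:4}]\label{thm:oracle}
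There is an oracle $\mathcal O$ such that circuits of size $s$ with $\mathcal O$-gates are learnable to error $\eps$ from uniform noiseless examples in time $\poly(s/\eps)$, given $\mathcal O$. Moreover, for infinitely many $n$ there is a labeling $y$ within distance $1/n$ of such a circuit of size $O(n)$ with the following property. Every $2^{n/4}$-time algorithm with access to $\mathcal O$ and $y$ outputs an $\mathcal O$-circuit $h$ with $\E|\cor(h)|\le2^{-n/4}$, for all but finitely many of these $n$.
\end{theorem}

\subsection{Locked Weak Learners}

Let $(\omega,y)$ be jointly distributed finite random variables. Each value of the \textsl{secret} $\omega$ determines a list $\cG(\omega)$ of $2^S$ Boolean functions on a finite set $Z$, possibly with repetitions. We describe a labeled distribution with uniform marginal by its conditional mean $b:Z\to[-1,1]$, and write $\ip bg:=\E_z[b(z)g(z)]$. For a sample $\sigma$, let $\mathrm{score}_\sigma(\omega)$ be the largest empirical correlation of a function in $\cG(\omega)$. Given a map $\Lazy$ from samples to hypotheses, the \textsl{locked learner} $\cW_{\omega,y}$ acts on $\sigma$ as follows.

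\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{enumerate}
\item Let $\omega'$ follow the conditional law of the secret given $y$. If
\[
\Pr[\mathrm{score}_\sigma(\omega')\ge\mathrm{score}_\sigma(\omega)]\le2^{-S},
\]
then \textsl{unlock}: output the empirically best function in $\cG(\omega)$.
\item Otherwise output $\Lazy(\sigma)$.
\end{enumerate}
\end{tcolorbox}

The probability in step 1 is a $p$-value. Hence, for every fixed $\sigma$ and $y$,
\begin{equation}\label{eq:sound}
\Pr_\omega[\,\cW_{\omega,y}\text{ unlocks on }\sigma\mid y\,]\le2^{-S}.
\end{equation}
Fix an accuracy parameter $a>0$. Call $b$ \textsl{plausible for $y$} if
\[
\Pr_\omega\Big[\max_{g\in\cG(\omega)}\ip bg\ge\tau-2a\ \Big|\ y\Big]\ge2^{-S-1}.
\]

\begin{lemma}\label{lem:lock}
Let $m\ge CS/a^2$ for a large constant $C$, and let $\gamma\le\tau-2a$. Suppose that for every $b$ plausible for $y$, we have $\ip b{\Lazy(\sigma)}\ge\gamma$ with probability at least $0.9$ over $m$ examples. Then for every $\omega$, $\cW_{\omega,y}$ is a $(\tau,\gamma)$-weak learner for $\cG(\omega)$ using $m$ examples.
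\end{lemma}

\begin{proof}
Suppose that $\ip bg\ge\tau$ for some $g\in\cG(\omega)$. Call $\omega'$ \textsl{misjudged} if some function in $\cG(\omega')$ has empirical correlation more than $a$ from its true one. Each $\omega'$ is misjudged with probability at most $2^{S+1}e^{-ma^2/2}$. So with probability at least $0.9$, the true $\omega$ is not misjudged and the misjudged secrets have conditional mass at most $2^{-S-1}$.

On this event, unlocking gives correlation at least $\tau-2a$. If $b$ is not plausible, the learner does unlock. Indeed, any $\omega'$ that scores as high as $\omega$ is either misjudged or has a function of true correlation at least $\tau-2a$. If $b$ is plausible, both possible outputs are good with probability at least $0.8$.
\end{proof}

The next lemma supplies a lazy answer for every code at once. We defer its proof to Section~\ref{sec:lazy}.

\begin{lemma}\label{lem:lazy}
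Let $f,y$ be uniform $\theta$-correlated strings, where $0\le\theta<\tau\le1$. Let $\omega$ be independent of $y$ given $f$. Put $\Delta:=\tau-\theta$. There is a map $\Lazy$, depending only on the law of $\cG(\omega)$ and on $\Delta$, with the following property. For all but a $2^{-S}$ fraction of $y$ and for every $\omega$, $\cW_{\omega,y}$ is a $(\tau,\Delta/8)$-weak learner for $\cG(\omega)$ using $O(S/\Delta^3)$ examples.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use the same distribution, with parameters $\beta,\theta$ satisfying $\beta+(1-\beta)\theta=\rho:=1-2\mu$. Fix $V\subseteq\cX$ of density $\beta$, up to rounding. Let $f$ be uniformly random. Let $y$ equal $f$ on $V$ and be $\theta$-correlated with $f$ elsewhere. Their distance is $\mu+o(1)$ with probability $1-o(1)$. We use locked learners with secret $f$ and $S\ge n$, whose lazy answers depend only on the sample and on $y|_V$.

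Consider the run in which every call receives the lazy answer. In this run the booster learns only $y|_V$ and at most $q$ other labels, so its expected correlation is at most $\beta+o(1)$. Its calls are determined by $y$ and its coins. By \eqref{eq:sound}, the real run differs from this one with probability at most $q2^{-n}$. So the real expected error is at least $\frac{1-\beta}2-o(1)$. It remains to show that the learners are valid with probability $1-o(1)$. Averaging then fixes $f$ and $y$.

\smallskip\noindent\textsl{(b)} Take $\theta=1-2\eta'$ and $1-\beta=\mu/\eta'$. Condition on $y|_V$ and apply Lemma~\ref{lem:lazy} to the remaining coordinates, once for each slice. The total failure probability is at most $\sum_{S\ge n}2^{-S}$.

\smallskip\noindent\textsl{(a)} Since $c_\tau(\rho)<\rho$, we may decrease $\beta$ so that it is a dyadic rational below $\rho$. We have $\rho^k-\beta^k<\tau$ for every $k$, and the left side tends to zero. Hence
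\[
8a:=\tau-\max_k\,(\rho^k-\beta^k)>0.
\]
The booster cannot call a slice with $k>q$, and there $\cW$ simply outputs $f^{\oplus k}$. For $k\le q$, take $S=n$ and let $\cG(f)$ consist of copies of $f^{\oplus k}$. The lazy answer is $w^{\oplus k}$, where $w$ equals $y$ on $V$ and zero elsewhere. (We extend the product notation to real functions.)

Given $y$, the values of $f$ are independent. Their mean $v$ equals $y$ on $V$ and $\theta y$ elsewhere. The quantity $\ip b{f^{\oplus k}}$ has conditional mean within $k^22^{-n}$ of $\ip b{v^{\oplus k}}$, the difference coming from tuples with a repeated point. It changes by at most $2k2^{-n}$ when one value of $f$ changes. By McDiarmid's inequality, it exceeds its mean by $a$ with probability at most $\exp(-a^22^n/(2k^2))<2^{-n-1}$. So for large $n$, every plausible $b$ has $\ip b{v^{\oplus k}}\ge\tau-4a$. Finally $\E|v^{\oplus k}-w^{\oplus k}|=\rho^k-\beta^k\le\tau-8a$, which gives $\ip b{w^{\oplus k}}\ge4a$. Lemma~\ref{lem:lock} applies with $\gamma=4a$.
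\end{proof}

For Theorem~\ref{thm:oracle}, the concepts can call the learner, and might extract from it the labels used in its lock. We therefore give each circuit size its own lock, using noisier labels for larger sizes.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $n_1$ be a large power of two and $n_{i+1}:=n_i2^{n_i}$. We build $\mathcal O$ in stages. Fix the stages before $n=n_i$. Draw a uniform password $\kappa\in\{0,1\}^n$ and a Markov chain $y_0,y_1,\dots,y_n$ of uniform labelings of $\cX$, in which consecutive labelings have correlation $\theta=1-n^{-2}$. The hard labeling is $y:=y_n$. It is within distance $1/n$ of $y_0$, except with probability $2^{-n}$.

The stage has a \textsl{password gate}, which maps $(\kappa',x)$ to $y_0(x)$ if $\kappa'=\kappa$ and to $1$ otherwise. Thus $y_0$ has a circuit of size $O(n)$. The stage also has a \textsl{level} for each $j=0,\dots,n-1$, with size $S_j:=n2^j$. Queries to level $j$ are longer than $S_j$ bits.

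Let $\omega_j:=(\kappa,y_0,\dots,y_j)$. Let $\cG(\omega_j)$ list the functions on $\{0,1\}^{S_j}$ computed by $\mathcal O$-circuits with $S_j$-bit descriptions. These circuits reach only earlier stages, the password gate, and levels below $j$. By induction, all of these are determined by $\omega_j$. Also $\omega_j$ is independent of $y_{j+1}$ given $y_j$. We may therefore apply Lemma~\ref{lem:lazy} with $\tau=1$ to the pair $(y_j,y_{j+1})$. On query $(\sigma,z)$, level $j$ returns the value at $z$ of $\cW_{\omega_j,y_{j+1}}(\sigma)$, to $S_j$ bits of precision.

\smallskip\noindent\textsl{Noiseless learning is easy.} Every power of two $S\ge n_1$ is the size of exactly one level. So with probability at least $\frac12$, all levels are valid weak learners and all the distance bounds hold. A level of size $S$ uses $\poly(S)$ examples and gives correlation $\Omega(S^{-2})$. To learn a circuit $g$ of size $s$, run the appropriate level on $g^{\oplus k}$, padding the inputs with random bits. This gives correlation $1/\poly(sk)$. Lemma~\ref{lem:dec} with $k=O(\log(s/\eps)/\eps)$ then gives error $\eps$, as in \cite{PT26}.

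\smallskip\noindent\textsl{Agnostic learning is hard.} Run an algorithm at length $n$, and evaluate its output $h$ at independent uniform points $x,x'$. The product $y(x)h(x)y(x')h(x')$ has mean $\E[\cor(h)^2]$. This experiment makes at most $3q$ oracle queries, none of them to later stages.

Consider the run in which the password gate always returns $1$ and every level of this stage is lazy. These answers do not depend on the randomness of the stage. Hence the product has conditional mean zero unless $x=x'$ or $y(x)$ was queried. The queries in this run are determined by $y_n$ and independent coins. They are therefore independent of $\kappa$, and independent of $\omega_j$ given $y_{j+1}$. By \eqref{eq:sound}, each is answered differently by the real oracle with probability at most $2^{-n}$. So $\E[\cor(h)^2]\le8q2^{-n}$ in the real run.

By Markov's inequality, the mean of $\cor(h)^2$ over the algorithm's coins exceeds $2^{-n/2}$ with probability at most $8\cdot2^{-n/4}$ over the stage. There are countably many algorithms. By the Borel--Cantelli lemma, almost surely this happens to each of them at only finitely many stages.
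\end{proof}

\subsection{Proof of Lemma~\ref{lem:lazy}}\label{sec:lazy}

Let $\mathbf g$ be a uniformly random entry of $\cG(\omega)$. Let $\mathbf g'$ have the same law as $\mathbf g$ and be independent of everything else. The proof rests on the following inequality, which makes no assumption about how $\mathbf g$ is computed from $f$.

\begin{claim}\label{clm:tilt}
For every $\lambda>0$ and every choice of functions $b_y:Z\to[-1,1]$,
\[
\E\Big[e^{\lambda(\ip{b_y}{\mathbf g}-\theta)}\Big]\le\E\Big[e^{(1+\theta)^2\lambda\ip{b_y}{\mathbf g'}}\Big]^{1/(1+\theta)}.
\]
\end{claim}

We first prove the lemma given the claim.

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
Set $a:=\Delta/32$ and $\lambda:=16S/\Delta$. Call $b$ \textsl{guessable} if $\Pr[\ip b{\mathbf g'}\ge\Delta/4]\ge e^{-4\lambda}$. Call $y$ \textsl{bad} if some $b$ is plausible for $y$ but not guessable. For bad $y$ let $b_y$ be such a function, and otherwise let $b_y:=0$. Since $(1+\theta)^2\le4$, the right side of Claim~\ref{clm:tilt} is at most
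\[
\big(e^{(1+\theta)^2\lambda\Delta/4}+1\big)^{1/(1+\theta)}\le2e^{\lambda\Delta/2}.
\]
Markov's inequality gives
\[
\Pr[\ip{b_y}{\mathbf g}\ge\tau-2a]\le2e^{\lambda\Delta/2-\lambda(\Delta-2a)}=2e^{-7S}.
\]
By the definition of plausibility, the left side is at least $\Pr[y\text{ is bad}]\cdot2^{-S-1}\cdot2^{-S}$. So $y$ is bad with probability at most $2^{-S}$.

By Lemma~\ref{lem:lock}, it remains to learn every guessable $b$ without using $\omega$ or $y$. Let $\Lazy(\sigma)$ be the mean of $\mathbf g'$ conditioned on its having empirical correlation at least $\Delta/4-a$, or zero if this event is null. Take $m=O(S/\Delta^3)$ large enough. By Hoeffding's and Markov's inequalities, with probability at least $0.9$ over $\sigma$, the values of $\mathbf g'$ whose empirical correlation is off by more than $a$ have mass at most $\frac a2e^{-4\lambda}$. The conditioning event then has mass at least $\frac12e^{-4\lambda}$. All but an $a$ fraction of it has true correlation at least $\Delta/4-2a$. Hence $\ip b{\Lazy(\sigma)}\ge\Delta/4-4a=\Delta/8$.
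\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:tilt}]
Let $r:=1+\theta$. Let $\xi$ be a standard Gaussian vector for the inner product $\ip\cdot\cdot$ on $\mathbb R^Z$, and define
\[
L_\xi(v):=\exp\big(\sqrt\lambda\,\ip\xi v-r\lambda\|v\|^2/2\big).
\]
For vectors $b,g$ of norm at most one, the Gaussian moment generating function gives
\begin{align*}
\E_\xi[L_\xi(b)L_\xi(g)]&=\exp\big(\lambda\ip bg-\theta\lambda(\|b\|^2+\|g\|^2)/2\big)\ge e^{\lambda(\ip bg-\theta)},\\
\E_\xi[L_\xi(b)^rL_\xi(g)^r]&=e^{r^2\lambda\ip bg}.
\end{align*}
For fixed $\xi$, apply (F1) to $\phi(y)=L_\xi(b_y)$ and $\psi(f)=\E[L_\xi(\mathbf g)\mid f]$. Since $\mathbf g$ is independent of $y$ given $f$, and $\E[\psi^r]\le\E[L_\xi(\mathbf g)^r]$, we obtain
\[
\E[L_\xi(b_y)L_\xi(\mathbf g)]\le\E[L_\xi(b_y)^rL_\xi(\mathbf g')^r]^{1/r}.
\]
Average over $\xi$, and use concavity to move this average inside the power $1/r$. The two Gaussian formulas then give the claim.
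\end{proof}

\end{document}
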